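\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\wmin}{\underline{w}}
\newcommand{\wmax}{\overline{w}}
\newcommand{\xs}{x^{\star}}
\newcommand{\wn}[1]{\Vert #1\Vert_{\dagger}}
\newcommand{\wi}[2]{\langle #1,#2\rangle_{\dagger}}
\newcommand{\dn}[1]{\Vert #1\Vert_{D}}

\begin{document}
\title{Exactly Optimal Multi-Step Methods\\ for Networked Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a sum of smooth, strongly convex local losses under linear network-wide constraints. The multi-step weighted gradient method of Ghadimi, Shames and Johansson has convergence factor $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the joint condition number of the losses and the network. This guarantee holds only for quadratic losses or close to the optimum. We show that if each node passes its derivative through a local filter, the error after $k$ rounds is at most $2q^k/(1+q^{2k})$ times the initial error, for all admissible losses and all feasible starting points. For every $k$, no distributed method with feasible outputs has a better worst-case bound. The filter solves one scalar equation per round. A variant that evaluates just one derivative per node and round attains the global factor $q+O(\kappa^{-1}\log^2\kappa)$, whatever the size of the network. For large $\kappa$, both methods need asymptotically half as many rounds as the triple momentum method.
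\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} many networked systems, agents with private costs must share resources while talking only to their neighbors. Weighted gradient methods~\cite{HSS,XB} suit such problems well: each agent sends one number per round, and the constraints hold at all times. Ghadimi, Shames and Johansson~\cite{GSJ} accelerated these methods with Polyak's heavy-ball term~\cite{Polyak}. Their main theorem identifies the best step-sizes and the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)\approx1-2/\sqrt\kappa$.

The proof in~\cite{GSJ} linearizes the iteration at the optimizer, and the conclusion does not extend to arbitrary starting points. With Polyak's tuning the heavy-ball method can cycle~\cite{LRP}, and no constant tuning is accelerated on all smooth strongly convex functions~\cite{GTD,Hernanz}. Other methods do converge globally, but with worse factors. The triple momentum method~\cite{TM} and ITEM~\cite{ITEM} achieve $1-1/\sqrt\kappa$, which is optimal for black-box gradient methods~\cite{DT}. For twice continuously differentiable functions, $C^2$-momentum~\cite{C2M} has an asymptotic factor of about $1-\sqrt{2/\kappa}$. For networked and affinely constrained problems, the upper and lower complexity bounds in~\cite{Scaman,Salim,Yarmoshik} agree up to constant multiples of the number of rounds.

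The closest results that reach Polyak's factor beyond quadratics rely on stronger operations. Peaceman--Rachford splitting attains it when the exact projection onto the constraints is available~\cite{GB}. Brown et al.~\cite{Brown} obtain a factor of the same form when every agent collects the problem data in a large neighborhood and solves the resulting subproblem. Implicit momentum methods are designed in~\cite{Wu} for unconstrained problems, but in a network their implicit step would couple all agents.

This paper has three main results. First, we give a method that exchanges one number per round, keeps its iterates feasible, and satisfies the Chebyshev error bound of the quadratic theory for \emph{all} smooth strongly convex losses. Its stationary version uses the step-size formulas of~\cite{GSJ} and turns their factor into a global, non-asymptotic guarantee. Second, we prove that the Chebyshev bound is the exact minimax error after every number of rounds, even if messages and local computations are unlimited. Third, we show that the leading constant $2$ in $1-2/\sqrt\kappa$ can be kept with a single derivative evaluation per node and round, which is the budget of~\cite{GSJ,TM,C2M}.

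Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:background} recalls the known convergence factors. Section~\ref{sec:method} presents the filtered method and its optimality. Section~\ref{sec:explicit} treats the case of one derivative per round. Section~\ref{sec:applications} specializes the results to resource allocation and consensus, and Section~\ref{sec:conclusions} concludes. All proofs are collected in the appendix.

\section{Assumptions and problem formulation}\label{sec:problem}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ nodes. Node $v$ knows a loss $f_v:\mathbf R\to\mathbf R$ and chooses $x_v\in\mathbf R$. Starting from a feasible point $x(0)$, the nodes wish to solve
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\mbox{minimize} & f(x)=\sum_{v\in\mathcal V}f_v(x_v)\\
\mbox{subject to} & Ax=b .
\end{array}
\end{equation}
In one \emph{round}, every node may send a message to its neighbors.

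\begin{assumption}\label{as:f}
Each $f_v$ is differentiable, and there are $0<l_v\le u_v$ with
\[
l_v\le\frac{f_v'(s)-f_v'(t)}{s-t}\le u_v\qquad\text{for all }s\ne t .
\]
\end{assumption}

\begin{assumption}\label{as:W}
The weight matrix $W\neq 0$ is symmetric and positive semidefinite, its range is $\ker A$, and $W_{vw}=0$ whenever $v\ne w$ and $(v,w)\notin\mathcal E$.
\end{assumption}

This is the setting analyzed in~\cite{GSJ}, except that second derivatives need not exist. Problem~\eqref{eq:problem} has a unique optimizer $\xs$, and $W\nabla f(\xs)=0$.

Let $W^\dagger$ be the pseudo-inverse of $W$. On $\ker A$ we use the inner product $\wi{y}{y'}=y^\top W^\dagger y'$ and its norm $\wn{\cdot}$. If the nonzero eigenvalues of $W$ lie in $[\wmin,\wmax]$, then $\wmin\wn{y}^2\le\Vert y\Vert^2\le\wmax\wn{y}^2$, so all our bounds translate to the Euclidean norm.

Put $L=\mathrm{diag}(l_v)$, $U=\mathrm{diag}(u_v)$, $D=U-L=\mathrm{diag}(d_v)$ and $\dn{y}^2=y^\top Dy$. We assume that the nodes know numbers $0<\lmin<\lmax$ such that
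\begin{equation}\label{eq:spectral}
\lmin\wn{y}^2\le y^\top Ly,\qquad y^\top Uy\le\lmax\wn{y}^2\qquad\text{for all }y\in\ker A .
\end{equation}
Equivalently, $\lmin$ is at most the smallest nonzero eigenvalue of $WL$, and $\lmax$ is at least the largest eigenvalue of $WU$. With $l=\min l_v$ and $u=\max u_v$, the values $\lmin=l\wmin$ and $\lmax=u\wmax$ satisfy~\eqref{eq:spectral}. We write
\[
\kappa=\frac{\lmax}{\lmin},\qquad \gamma=\frac{\lmax+\lmin}{2},\qquad \delta=\frac{\lmax-\lmin}{4},\qquad \sigma=\frac{\kappa+1}{\kappa-1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
and note that $q+1/q=\gamma/\delta=2\sigma$.

\section{Background on multi-step methods}\label{sec:background}

The method of~\cite{GSJ} is
\begin{equation}\label{eq:GSJ}
x(k+1)=x(k)-\alpha W\nabla f(x(k))+\beta\big(x(k)-x(k-1)\big)
\end{equation}
with the tuning
\begin{equation}\label{eq:tuning}
\alpha=\frac{4}{\big(\sqrt{\lmax}+\sqrt{\lmin}\big)^2},\qquad\beta=q^2 .
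\end{equation}
Theorem~1 of~\cite{GSJ} takes $\lmin$ and $\lmax$ to be the extreme nonzero eigenvalues of $WH$, where $H=\nabla^2f(\xs)$. For quadratic losses this is~\eqref{eq:spectral} with $L=U=H$. When $H$ is unknown, Proposition~1 of~\cite{GSJ} uses $l\wmin$ and $u\wmax$. In both cases the linearized iteration has spectral radius $q$ on the feasible directions.

For quadratic losses, varying the step-sizes gives the Chebyshev method~\cite{GV}. After $k$ steps it has multiplied the error by at most
\[
\frac1{T_k(\sigma)}=\frac{2q^k}{1+q^{2k}},
\]
where $T_k$ is the Chebyshev polynomial of the first kind.

For general losses, the substitution $x=x(0)+W^{1/2}y$ turns~\eqref{eq:problem} into an unconstrained problem on $\ker A$ that is $\lmin$-strongly convex and $\lmax$-smooth. Any gradient method with preset coefficients can then be run at one round per iteration. Table~\ref{tab:factors} compares the resulting guarantees with ours. Note that $q<1-1/\sqrt\kappa$ for every $\kappa>1$.

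\begin{table}[tb]
\caption{Guaranteed convergence factors per round for non-quadratic losses}
\label{tab:factors}
\centering
\begin{tabular}{llll}
\hline
\bfseries Method & \bfseries Factor & \bfseries Guarantee & \bfseries Access to $f_v$ per round\\
\hline
Weighted gradient \cite{XB} & $1-2/(\kappa+1)$ & global & one derivative\\
Multi-step \cite{GSJ} & $q=1-2/(\sqrt\kappa+1)$ & local, asymptotic, $C^2$ & one derivative\\
Triple momentum, ITEM \cite{TM,ITEM} & $1-1/\sqrt\kappa$ & global & one derivative\\
$C^2$-momentum \cite{C2M} & $1-\sqrt{2/\kappa}+O(1/\kappa)$ & global, asymptotic, $C^2$ & one derivative\\
Theorem~\ref{thm:main} & $q$ & global & one scalar equation\\
Theorem~\ref{thm:explicit} & $q+O(\kappa^{-1}\log^2\kappa)$ & global & one derivative\\
\hline
\end{tabular}
\end{table}

\section{A filtered multi-step weighted gradient method}\label{sec:method}

\subsection{The method and its convergence}

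We keep the recursion~\eqref{eq:GSJ} and change the number that each node transmits. By Assumption~\ref{as:f},
\[
f_v'(s)=c_v+l_vs+d_v\psi_v(s),
\]
where both $\psi_v(s)$ and $s-\psi_v(s)$ are nondecreasing. Here we take $c_v=0$ if $d_v>0$, and $\psi_v=0$ if $d_v=0$. In vector form, $\nabla f(x)=c+Lx+D\psi(x)$.

Choose $\theta_0\in\{0,q\}$ and define
\[
\alpha_k=\frac1{\gamma-\delta\theta_k},\qquad\theta_{k+1}=\delta\alpha_k,\qquad\beta_k=\theta_k\theta_{k+1}.
\]
The map $\theta\mapsto\delta/(\gamma-\delta\theta)$ is increasing on $[0,q]$ and fixes $q$, so $0<\theta_k\le q$ for $k\ge1$. Set $z(-1)=z(0)=x(0)$ and $p(0)=\psi(x(0))$. For $k\ge0$, the nodes compute
\begin{align}
z(k+1)&=z(k)-\alpha_kW\big(c+Lz(k)+Dp(k)\big)+\beta_k\big(z(k)-z(k-1)\big),\label{eq:z}\\
x(k+1)&=\frac{z(k+1)-\beta_kz(k-1)}{1-\beta_k}.\label{eq:x}
\end{align}
The choice $p(k)=\psi(z(k))$ would make~\eqref{eq:z} an ordinary multi-step iteration. Instead, for $k\ge1$, we obtain $p(k)$ from the filter
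\begin{align}
r(k)&=z(k)-\theta_kz(k-1)+2\theta_kp(k-1),\label{eq:r}\\
(1-\theta_k)s(k)+2\theta_k\psi(s(k))&=r(k),\label{eq:s}\\
p(k)&=(1+\theta_k)\psi(s(k))-\theta_kp(k-1).\label{eq:p}
\end{align}
Equation~\eqref{eq:s} is solved for $s(k)$. It consists of one scalar equation per node, whose left-hand side has slopes in $[1-q,1+q]$. The solution is therefore unique and can be found by bisection. Only~\eqref{eq:z} involves communication, and there each node broadcasts one number.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:W} and the bounds~\eqref{eq:spectral} hold, and let $x(0)$ be any feasible point. Then all $x(k)$ generated by~\eqref{eq:z}--\eqref{eq:p} are feasible, and the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] If $\theta_0=0$, then
\begin{equation}\label{eq:main}
\wn{x(k)-\xs}\le\frac{2q^k}{1+q^{2k}}\,\wn{x(0)-\xs}.
\end{equation}
\item[(ii)] If $\theta_0=q$, then $\alpha_k$ and $\beta_k$ equal the constants~\eqref{eq:tuning}, and
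\[
\wn{x(k)-\xs}\le(\sqrt\kappa+1)\,q^k\,\wn{x(0)-\xs}.
\]
\end{itemize}
\end{theorem}

The idea of the proof is as follows. After rescaling by the target rate, the multi-step recursion becomes an undamped leapfrog scheme, which on quadratics conserves a classical discrete energy. The filter is designed so that, for general losses, a corrected energy decreases by exactly the slack in the sector inequality between $s(k)$ and $\xs$. Weighting sector inequalities by the target rate is a device from~\cite{LRP}.

\begin{remark}
The proof uses only the solvability of~\eqref{eq:s} and the inequality $\langle\psi_v(s)-\psi_v(t),s-t\rangle\ge\Vert\psi_v(s)-\psi_v(t)\Vert^2$. Both hold when $x_v$ is a vector and $f_v$ is $l_v$-strongly convex and $u_v$-smooth, since $\psi_v$ is then the gradient of a convex $1$-smooth function. Theorem~\ref{thm:main} thus covers vector variables as well.
\end{remark}

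\subsection{Optimality of the method}

Call a deterministic rule an \emph{$N$-round method} if the output $\hat x_v$ of each node $v$ depends on the losses only through those $f_w$ with $w$ at distance at most $N$ from $v$. It may depend arbitrarily on $\mathcal G$, $A$, $b$, $W$, $L$, $U$ and $x(0)$. There is no span condition, and no limit on message size or local computation.

\begin{theorem}\label{thm:lower}
Let $0<l\le u$ and $0<\wmin\le\wmax$ satisfy $\lmin=l\wmin<\lmax=u\wmax$. Let $N\ge1$ and $0<\varepsilon<1$, and put $\tau=T_N(\sigma/(1-\varepsilon))$. There exist
\begin{itemize}
\item a graph on $3(N+1)$ nodes,
\item matrices $A$ and $W$ satisfying Assumption~\ref{as:W}, with the nonzero eigenvalues of $W$ in $[\wmin,\wmax]$, and
\item two quadratic objectives satisfying Assumption~\ref{as:f} with $l_v=l$ and $u_v=u$,
\end{itemize}
with the following property for $b=0$ and $x(0)=0\ne\xs$. For every $N$-round method, one of the two objectives gives
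\begin{equation}\label{eq:lower1}
\Vert\hat x-\xs\Vert\ge\frac{\sqrt{\varepsilon\wmin/\wmax}}{2\tau}\,\Vert x(0)-\xs\Vert
\end{equation}
and, if $\hat x$ is feasible,
\begin{equation}\label{eq:lower2}
\wn{\hat x-\xs}\ge\frac1\tau\,\wn{x(0)-\xs}.
\end{equation}
\end{theorem}

Letting $\varepsilon\to0$ in~\eqref{eq:lower2} shows that~\eqref{eq:main} cannot be improved for any $k$. In other words, over all problems with given $l,u,\wmin,\wmax$, the minimax relative error of feasible $N$-round methods is exactly $2q^N/(1+q^{2N})$. By~\eqref{eq:lower1}, allowing infeasible outputs does not yield a factor below $q$. The construction combines the extremal weights for linear equations~\cite{Nemirovsky} with the idea of dividing a tridiagonal quadratic among nodes~\cite{AS,Scaman}.

\section{A multi-step method with one derivative per round}\label{sec:explicit}

\subsection{An interpolated filter and its convergence}

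We now remove the need to solve~\eqref{eq:s} with the true $\psi$. Take $\theta_0=q$, and suppose that the nodes know some $R>0$ with $|x_v(0)-\xs_v|\le R$ for all $v$. The value of $R$ will not affect the convergence factor.

Node $v$ stores the points at which it has evaluated $f_v'$, which we call its \emph{samples}. It starts with the three samples $x_v(0)$ and $x_v(0)\pm R$. In~\eqref{eq:s} and~\eqref{eq:p} it replaces $\psi_v$ by the piecewise linear interpolant of $\psi_v$ at the current samples, extended by constants. It adds at most one sample per round. Since the interpolation error turns out to matter only next to $\xs_v$, the new samples are placed on grids that contract around an estimate of this point.

We describe the rule for one node and drop the index $v$. Let
\[
\phi(s)=(1-q)s+2q\psi(s),\qquad\mathcal I=[\phi(x(0)-R),\,\phi(x(0)+R)].
\]
Let $K$ be the largest integer with $q^{2K}\ge1/2$, and let $M$ be the largest integer with
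\begin{equation}\label{eq:M}
2(4M+1)\big\lceil\log_2(6M\sqrt\kappa)\big\rceil\le K .
\end{equation}
As $\kappa\to\infty$, we have $K=\Theta(\sqrt\kappa)$ and $M=\Theta(\sqrt\kappa/\log\kappa)$. We assume that $\kappa$ is large enough for $M\ge2$.

\emph{Block} $j\ge0$ consists of the steps $k=jK+1,\dots,(j+1)K$. At its start, the node computes the projection $y_j$ of $r(jK+1)$ onto $\mathcal I$, and the scale
\[
\nu_0=3|\mathcal I|,\qquad\nu_j=\max\{\nu_{j-1}/2,\;3|y_j-y_{j-1}|\}\quad(j\ge1).
\]
Thus $0<\nu_j\le\nu_0$. A \emph{level} is a number $h\in\{\nu_0,\nu_0/2,\nu_0/4,\dots\}$. With $[y]_h=h\lfloor y/h+1/2\rfloor$, define the grid
\[
G(y,h)=\big\{[y]_h+ih/M\;:\;i\in\mathbf Z,\ |i|\le2M\big\}.
\]
The grid is \emph{resolved} if for each of its points $t$ there is a sample $s$ with $|\phi(s)-t|\le h/M$.

\begin{lemma}\label{lem:sampling}
Using at most $K$ evaluations in each block, a node can ensure by bisection that, at the end of block $j$, the grid $G(y_j,h)$ is resolved for every level $h\ge\nu_j$.
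\end{lemma}

\begin{theorem}\label{thm:explicit}
There are absolute constants $C$ and $\kappa_0$ such that the following holds under the hypotheses of Theorem~\ref{thm:main} whenever $\kappa\ge\kappa_0$. The interpolated method, with the sampling rule of Lemma~\ref{lem:sampling}, has feasible iterates and satisfies
\[
\wn{x(k)-\xs}\le C\kappa\left(\wn{x(0)-\xs}+R\sqrt{\mathrm{tr}(D)/\lmax}\right)\left(q+\frac{C\log^2\kappa}{\kappa}\right)^{k}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The factor is $1-(2-o(1))/\sqrt\kappa$, uniformly in $n$, $A$ and $W$. The constant $2$ is optimal by Theorem~\ref{thm:lower}, because the networks used there have only $O(N)$ nodes. There is no conflict with the black-box bound $1-1/\sqrt\kappa$ of~\cite{DT}, since the method exploits the fact that the losses are univariate. We have not optimized $C$ and $\kappa_0$, and the values from our proof are large. Theorem~\ref{thm:explicit} should therefore be read as a statement about ill-conditioned problems, whereas Theorem~\ref{thm:main} is sharp for every $\kappa$.

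\subsection{Tuning to the Hessian at the optimum}

If the losses are twice continuously differentiable, the extreme nonzero eigenvalues of $WH$ may give a factor $q^\star$ smaller than $q$. Let $\alpha^\star$ and $\beta^\star$ be the corresponding step-sizes~\eqref{eq:tuning}. For completeness, we show that $q^\star$ is also attainable from every starting point, in the asymptotic sense. A warm start with the same purpose is given in~\cite{Liu}. It uses a test on the norm of the full gradient and a known H\"older constant of the Hessian, neither of which is needed below.

Let $y(0)=x(0)$ and $y(j+1)=y(j)-\gamma^{-1}W\nabla f(y(j))$. For $j\ge1$, let $g_{j,v}$ equal $f_v'$ on $[y_v(j)-1/j,\,y_v(j)+1/j]$. Outside this interval, let it follow the secant of $f_v'$ through the two endpoints.

\begin{proposition}\label{prop:local}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold with $f_v\in C^2$. Run~\eqref{eq:GSJ} with $\alpha^\star$ and $\beta^\star$ from any feasible $x(-1)=x(0)$, replacing $f_v'$ at step $k$ by $g_{j,v}$, where $j=\lfloor\sqrt k\rfloor+1$. Then $k$ steps take $k+O(\sqrt k)$ rounds and derivative evaluations per node, and
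\[
\limsup_{k\to\infty}\Vert x(k)-\xs\Vert^{1/k}\le q^\star .
\]
\end{proposition}

\section{Applications}\label{sec:applications}

\subsection{Resource allocation}

For the budget constraint $\sum_vx_v=x_{\rm tot}$, any weighted Laplacian of a connected graph satisfies Assumption~\ref{as:W}. With $\theta_0=0$, every iterate meets the budget, and~\eqref{eq:spectral} and~\eqref{eq:main} give
\[
f(x(k))-f(\xs)\le\frac{\lmax}{2}\wn{x(k)-\xs}^2\le2\lmax\,q^{2k}\wn{x(0)-\xs}^2 .
\]
For $\kappa=10^4$, the guaranteed factors correspond to about $115$ rounds per decimal digit of accuracy in $x$. The figure is $229$ for triple momentum and about $11{,}500$ for the weighted gradient method.

\subsection{Consensus optimization}

Suppose that the nodes seek a common minimizer $\xs\in\mathbf R$ of $\sum_vf_v$. The dual problem is to minimize $\sum_vf_v^*(y_v)$ subject to $\sum_vy_v=0$, where $f_v^*$ is the convex conjugate. This is a resource allocation problem with curvature bounds $1/u_v$ and $1/l_v$, and its optimizer is $y^\star_v=f_v'(\xs)$. Let $\lmin$, $\lmax$ and $q$ refer to this problem, and apply Theorem~\ref{thm:main}(i) from $y(0)=0$. The estimates $x_v(k)=(f_v')^{-1}(y_v(k))$ then satisfy
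\[
\sum_vl_v\big(x_v(k)-\xs\big)^2\le\sum_v\frac{(y_v(k)-y_v^\star)^2}{l_v}\le4\lmax\,q^{2k}\wn{y^\star}^2 .
\]

\section{Conclusions}\label{sec:conclusions}

A local filter makes the convergence factor of~\cite{GSJ} valid globally for all smooth strongly convex losses. With Chebyshev step-sizes, the filtered method has the exact minimax error after every round, so non-quadratic losses cost no more communication in the worst case than quadratic ones. The optimal leading constant survives when each node evaluates one derivative per round.

Our lower bound is a worst case over constraints and networks with given spectral bounds, and a particular network may admit faster methods. We also leave open whether the term $O(\kappa^{-1}\log^2\kappa)$ in Theorem~\ref{thm:explicit} can be removed.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $AW=0$, all $z(k)$ are feasible, and so are their affine combinations $x(k)$.

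Let $\omega_{-1}=\theta_0$, $\omega_0=1$ and $\omega_k=\omega_{k-1}/\theta_k$ for $k\ge1$. The definition of the step-sizes gives, for $k\ge0$,
\begin{equation}\label{eq:omega}
\delta(\omega_{k+1}+\omega_{k-1})=\gamma\omega_k,\qquad\alpha_k=\frac{\omega_k}{\delta\omega_{k+1}},\qquad\beta_k=\frac{\omega_{k-1}}{\omega_{k+1}} .
\end{equation}
Write $\psi^\star=\psi(\xs)$ and introduce the scaled errors
\[
\xi_k=\omega_k(z(k)-\xs),\qquad a_k=\omega_k(p(k)-\psi^\star),\qquad\bar a_k=\xi_k-a_k,\qquad\mu_k=L\xi_k+Da_k .
\]
Here $\xi_k\in\ker A$ is defined for $k\ge-1$, and the other vectors for $k\ge0$. Subtract $\xs$ in~\eqref{eq:z}, multiply by $\delta\omega_{k+1}$, and use $W(c+L\xs+D\psi^\star)=0$. This gives
\begin{equation}\label{eq:wave}
W\mu_k=\gamma\xi_k-\delta(\xi_{k+1}+\xi_{k-1}),\qquad k\ge0 .
\end{equation}
From~\eqref{eq:x} and~\eqref{eq:r} we also have
\begin{align}
\xi_{k+1}-\xi_{k-1}&=(\omega_{k+1}-\omega_{k-1})(x(k+1)-\xs),&&k\ge0,\label{eq:out}\\
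\xi_k-\xi_{k-1}+2a_{k-1}&=\omega_k\big(r(k)-(1-\theta_k)\xs-2\theta_k\psi^\star\big),&&k\ge1.\label{eq:rscaled}
\end{align}
We will use that $\mu^\top y=\wi{W\mu}{y}$ for all $\mu\in\mathbf R^n$ and $y\in\ker A$. For $k\ge0$, define
\[
Y_k=\delta\big(\wn{\xi_k}^2-\wi{\xi_{k+1}}{\xi_{k-1}}\big),\qquad V_k=Y_k-a_k^\top D\bar a_k .
\]

\begin{lemma}\label{lem:energy}
Suppose that~\eqref{eq:z}--\eqref{eq:p} hold with an arbitrary vector $t(k)$ in place of $\psi(s(k))$. Then, for $k\ge1$,
\begin{equation}\label{eq:decrease}
V_{k-1}-V_k=\omega_k^2(1-\theta_k^2)\,\big(t(k)-\psi^\star\big)^\top D\,\big(s(k)-t(k)-(\xs-\psi^\star)\big).
\end{equation}
Moreover, for $k\ge0$ and $e_k=a_k-\frac14(2\xi_k-\xi_{k+1}-\xi_{k-1})$,
\begin{equation}\label{eq:positive}
V_k\ge\frac\delta4\wn{\xi_{k+1}-\xi_{k-1}}^2+\dn{e_k}^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We evaluate $\mu_{k-1}^\top\xi_k-\mu_k^\top\xi_{k-1}$ in two ways. By~\eqref{eq:wave}, the terms with $\gamma$ cancel and it equals $Y_{k-1}-Y_k$. By the definition of $\mu_k$, the terms with $L$ cancel and it equals $a_{k-1}^\top D\bar a_k-a_k^\top D\bar a_{k-1}$. Hence
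\[
V_{k-1}-V_k=(a_k+a_{k-1})^\top D(\bar a_k-\bar a_{k-1}).
\]
By~\eqref{eq:p}, the first factor is $a_k+a_{k-1}=\omega_k(1+\theta_k)(t(k)-\psi^\star)$. The sum of the two factors is $\xi_k-\xi_{k-1}+2a_{k-1}$. By~\eqref{eq:rscaled} and~\eqref{eq:s}, this sum equals $\omega_k\big((1-\theta_k)(s(k)-\xs)+2\theta_k(t(k)-\psi^\star)\big)$. Subtracting,
\[
\bar a_k-\bar a_{k-1}=\omega_k(1-\theta_k)\big(s(k)-\xs-(t(k)-\psi^\star)\big),
\]
which proves~\eqref{eq:decrease}.

Next, let $y_\pm=\frac14\big(2\xi_k\pm(\xi_{k+1}+\xi_{k-1})\big)\in\ker A$. Then $\xi_k=y_++y_-$ and $\frac12(\xi_{k+1}+\xi_{k-1})=y_+-y_-$, so
\[
Y_k=\frac\delta4\wn{\xi_{k+1}-\xi_{k-1}}^2+4\delta\wi{y_+}{y_-}.
\]
Since $\gamma-2\delta=\lmin$ and $\gamma+2\delta=\lmax$, equation~\eqref{eq:wave} reads $W\mu_k=\lmin y_++\lmax y_-$. Therefore
\[
\mu_k^\top(y_+-y_-)=\lmin\wn{y_+}^2-\lmax\wn{y_-}^2+4\delta\wi{y_+}{y_-}.
\]
On the other hand, $a_k=y_-+e_k$, $\bar a_k=y_+-e_k$ and $\mu_k=Ly_++Uy_-+De_k$. Expanding gives
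\[
\mu_k^\top(y_+-y_-)-a_k^\top D\bar a_k=y_+^\top Ly_+-y_-^\top Uy_-+\dn{e_k}^2 .
\]
The last three displays combine to
\[
V_k=\frac\delta4\wn{\xi_{k+1}-\xi_{k-1}}^2+\dn{e_k}^2+\big(y_+^\top Ly_+-\lmin\wn{y_+}^2\big)+\big(\lmax\wn{y_-}^2-y_-^\top Uy_-\big).
\]
Both brackets are nonnegative by~\eqref{eq:spectral}, which proves~\eqref{eq:positive}.
\end{IEEEproof}

Now take $t(k)=\psi(s(k))$. Because $\psi_v(s)$ and $s-\psi_v(s)$ are both nondecreasing, every coordinate contributes a nonnegative term to~\eqref{eq:decrease}. Thus $V_k\le V_0$. For the same reason $a_0^\top D\bar a_0\ge0$, so $V_0\le Y_0$. By~\eqref{eq:out} and~\eqref{eq:positive},
\begin{equation}\label{eq:master}
\frac\delta4(\omega_k-\omega_{k-2})^2\wn{x(k)-\xs}^2\le V_{k-1}\le Y_0,\qquad k\ge1 .
\end{equation}
Both claims are trivial for $k=0$, so let $k\ge1$.

(i) If $\theta_0=0$, then $\xi_{-1}=0$ and $Y_0=\delta\wn{x(0)-\xs}^2$. Extend the recurrence in~\eqref{eq:omega} backwards by $\omega_{-2}=-1$. The numbers $\tau_k=(\omega_k-\omega_{k-2})/2$ satisfy $\tau_0=1$, $\tau_1=\sigma$ and $\tau_{k+1}=2\sigma\tau_k-\tau_{k-1}$. Hence $\tau_k=T_k(\sigma)=(q^k+q^{-k})/2$, and~\eqref{eq:master} is~\eqref{eq:main}.

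(ii) If $\theta_0=q$, then $\theta_k=q$ and $\omega_k=q^{-k}$. So $\beta_k=q^2$ and $\alpha_k=q/\delta$, which are the values~\eqref{eq:tuning}. We have $\xi_{-1}=q\xi_0$, and~\eqref{eq:wave} gives $\delta\xi_1=\delta\xi_0/q-W\mu_0$. Since $\mu_0=\nabla f(x(0))-\nabla f(\xs)$,
\begin{equation}\label{eq:Y0}
Y_0=q\,\mu_0^\top\xi_0\le q\,\xi_0^\top U\xi_0\le q\lmax\wn{\xi_0}^2=\delta(1+q)^2\wn{\xi_0}^2 .
\end{equation}
As $\omega_k-\omega_{k-2}=q^{-k}(1-q^2)$, inequality~\eqref{eq:master} yields the claim with the constant $2/(1-q)=\sqrt\kappa+1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: an extremal tridiagonal matrix.} For $j=0,\dots,N$, let $\lambda_j=\gamma-2\delta(1-\varepsilon)\cos(j\pi/N)$. These numbers are positive and increasing. If $\ell_j$ are their Lagrange basis polynomials, then $\ell_j(0)=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ has sign $(-1)^j$. The polynomial $T_N\big((\gamma-\lambda)/(2\delta(1-\varepsilon))\big)$ equals $(-1)^j$ at $\lambda_j$ and $\tau$ at $0$. Hence $\sum_j|\ell_j(0)|=\tau$.

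Let $J=\mathrm{diag}(\lambda_j)$, and define unit vectors by $\zeta_j=\sqrt{|\ell_j(0)|/\tau}$ and $\zeta_j'=(-1)^j\zeta_j$. For every polynomial $P$ of degree at most $N$,
\begin{equation}\label{eq:lagrange}
\zeta'^\top P(J)\zeta=\frac1\tau\sum_j\ell_j(0)P(\lambda_j)=\frac{P(0)}\tau .
\end{equation}
The vectors $J\zeta,\dots,J^{N+1}\zeta$ are independent, since the $\lambda_j$ are distinct and nonzero and no $\zeta_j$ vanishes. Gram--Schmidt turns them into an orthonormal basis $\mathbf e_0,\dots,\mathbf e_N$, and from now on we work in this basis. The matrix $J$ is then tridiagonal, because it is symmetric and $J\mathbf e_i\in\mathrm{span}(\mathbf e_0,\dots,\mathbf e_{i+1})$ for $i<N$.

By~\eqref{eq:lagrange}, $\zeta'$ is orthogonal to $J\zeta,\dots,J^N\zeta$, so $\mathbf e_N=\pm\zeta'$. Also $\zeta'^\top\zeta=1/\tau$, and $J^{-1}\mathbf e_0$ is a multiple of $\zeta$. Thus
\begin{equation}\label{eq:corner}
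|\mathbf e_N^\top J^{-1}\mathbf e_0|=\Vert J^{-1}\mathbf e_0\Vert/\tau .
\end{equation}

\emph{Step 2: the network.} The tridiagonal matrix $X=(J-\lmin I)/(4\delta)$ has its spectrum in $[\varepsilon/2,1-\varepsilon/2]$. Cholesky factorization gives bidiagonal matrices $C_1$ and $C_2$ with $C_1^\top C_1=(1-\varepsilon/4)I-X$ and $C_2^\top C_2=X$. Put $\chi=\frac12\sqrt{\varepsilon\wmin}$ and
\[
B=\begin{bmatrix}\sqrt{\wmin}\,C_1\\ \sqrt{\wmax}\,C_2\\ \chi I\end{bmatrix},\qquad H=\mathrm{diag}(lI,\,uI,\,lI),\qquad W=BB^\top .
\]
Then
\[
B^\top B=\wmin(I-X)+\wmax X,\qquad B^\top HB=\lmin(I-X)+\lmax X=J .
\]
So $B$ has full column rank, the nonzero eigenvalues of $W$ lie in $[\wmin,\wmax]$, and $\wn{B\xi}=\Vert\xi\Vert$ for all $\xi$. Let $A$ be any matrix whose kernel is the range of $B$.

The nodes are the rows of $B$. Two nodes are adjacent if their rows have a nonzero entry in a common column. Assumption~\ref{as:W} then holds. Let $v_0$ and $v_N$ be the nodes of the third block with rows $\chi\mathbf e_0^\top$ and $\chi\mathbf e_N^\top$. Every row is supported on at most two consecutive columns. By induction, a node at distance $i$ from $v_0$ is supported on the columns $0,\dots,i$. Every neighbor of $v_N$ has a nonzero entry in column $N$, so $v_N$ is at distance at least $N+1$ from $v_0$.

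\emph{Step 3: two indistinguishable objectives.} Let $f^\pm(x)=\frac12x^\top Hx\mp x_{v_0}$. Their optimizers over the range of $B$ are $\xs=\pm B\xi$, where $\xi=\chi J^{-1}\mathbf e_0$. In particular, $\xs_{v_N}=\pm\chi\xi_N$. The two objectives differ only at $v_0$, so an $N$-round method returns the same $\hat x_{v_N}$ for both. For one of the two signs, \eqref{eq:corner} therefore gives
\[
|\hat x_{v_N}-\xs_{v_N}|\ge\chi|\xi_N|=\chi\Vert\xi\Vert/\tau .
\]
Since $\Vert\xs\Vert\le\sqrt{\wmax}\,\Vert\xi\Vert$, this proves~\eqref{eq:lower1}. If $\hat x$ is feasible, write $\hat x-\xs=B\xi'$. The same inequality says that $|\xi'_N|\ge\Vert\xi\Vert/\tau$. Hence $\wn{\hat x-\xs}=\Vert\xi'\Vert\ge\wn{\xs}/\tau$, which is~\eqref{eq:lower2}.

\subsection{Proof of Lemma~\ref{lem:sampling}}

We use induction on $j$. Samples are never discarded, so a resolved grid stays resolved.

We first show that at most two grids need work in block $j$. For $j=0$ there is only the level $\nu_0$. Let $j\ge1$. Since $\nu_j\ge\nu_{j-1}/2$, at most one level lies in $[\nu_j,\nu_{j-1})$. For any other level $h\ge\nu_j$, the grid is already resolved unless $[y_j]_h\ne[y_{j-1}]_h$. In that case the segment between $y_{j-1}$ and $y_j$ contains an odd multiple of $h/2$. Suppose that this happened for two levels $\nu_j\le h<h'$. An odd multiple of $h'/2$ is an even multiple of $h/2$, so the segment would have length at least $h/2\ge\nu_j/2$. This contradicts $|y_j-y_{j-1}|\le\nu_j/3$.

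Next, let $t\in G(y_j,h)$ with $h\ge\nu_j$, so that $|t-y_j|\le5h/2$. We claim that some existing sample $s'$ has $|\phi(s')-t|\le6h$. For $j=0$, take $s'=x(0)$ and use $|\mathcal I|=h/3$. For $j\ge1$, the level $h'=\min\{2h,\nu_0\}$ is at least $\nu_{j-1}$. So some sample has $|\phi(s')-[y_{j-1}]_{h'}|\le h'/M$, and
\[
|\phi(s')-t|\le\frac{h'}M+\frac{h'}2+|y_j-y_{j-1}|+\frac{5h}2\le6h .
\]

The slopes of $\phi$ lie in $[1-q,1+q]$, and $(1+q)/(1-q)=\sqrt\kappa$. Hence $\phi^{-1}(t)$ lies in a known interval of length $6h/(1-q)$ with endpoint $s'$. After $m$ bisection steps, the last sample $s$ satisfies $|\phi(s)-t|\le6h\sqrt\kappa\,2^{-m}$. So $m=\lceil\log_2(6M\sqrt\kappa)\rceil$ evaluations suffice for each of at most $2(4M+1)$ grid points. By~\eqref{eq:M}, the total is at most $K$.

\subsection{Proof of Theorem~\ref{thm:explicit}}

Feasibility follows as before. Let $\hat\psi$ denote the interpolant in use at step $k$. Then Lemma~\ref{lem:energy} applies with $t(k)=\hat\psi(s(k))$ and $\omega_k=q^{-k}$. The bounds $V_0\le Y_0$ and~\eqref{eq:Y0} remain valid, since $p(0)$ is exact. Put $\phi^\star=\phi(\xs)$ and $E_k=q^{2k}V_{k-1}$ for $k\ge1$.

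\emph{Step 1: the energy controls the errors.} By~\eqref{eq:out}, \eqref{eq:positive} and $1-q^2\ge1/\sqrt\kappa$,
\begin{equation}\label{eq:xE}
\wn{x(k)-\xs}^2\le4\kappa E_k/\delta .
\end{equation}
By~\eqref{eq:rscaled} and the definition of $e_{k-1}$,
\[
q^{-k}(r(k)-\phi^\star)=\tfrac12(\xi_k-\xi_{k-2})+2e_{k-1}.
\]
Also, \eqref{eq:spectral} gives $\dn{y}^2\le4\delta\wn{y}^2$ on $\ker A$. Together with~\eqref{eq:positive}, these facts yield
\begin{equation}\label{eq:rE}
\dn{r(k)-\phi^\star}^2\le q^{2k}\big(2\delta\wn{\xi_k-\xi_{k-2}}^2+8\dn{e_{k-1}}^2\big)\le8E_k .
\end{equation}

\emph{Step 2: only the gap around the optimizer matters.} Fix a node and a step $k\ge1$, and drop the index $v$. Let $s^-\le\xs\le s^+$ be the samples nearest to $\xs$ on either side. They exist because $x(0)\pm R$ are samples. Define the gap $\Delta(k)=\phi(s^+)-\phi(s^-)$. The node contributes $q^{-2k}d\,\pi_1\pi_2$ to~\eqref{eq:decrease}, where, with $s=s(k)$,
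\[
\pi_1=(1+q)\big(\hat\psi(s)-\psi(\xs)\big),\qquad\pi_2=(1-q)\big(s-\hat\psi(s)-(\xs-\psi(\xs))\big).
\]
The functions $\psi$, $\hat\psi$, $\mathrm{id}-\psi$ and $\mathrm{id}-\hat\psi$ are nondecreasing, and $\hat\psi=\psi$ at $s^\pm$. If $s\ge s^+$, then $\pi_1,\pi_2\ge0$. If $s\le s^-$, then $\pi_1,\pi_2\le0$. Otherwise $s$ and $\xs$ both lie in $[s^-,s^+]$, and
\[
|\pi_1|+|\pi_2|\le(1+q)\big(\psi(s^+)-\psi(s^-)\big)+(1-q)\big(s^+-s^--\psi(s^+)+\psi(s^-)\big)=\Delta(k).
\]
In all cases $\pi_1\pi_2\ge-\Delta(k)^2/4$. Summing over the nodes gives
\begin{equation}\label{eq:Estep}
E_{k+1}\le q^2E_k+\tfrac14\dn{\Delta(k)}^2 .
\end{equation}

\emph{Step 3: the size of the gap.} For a fixed node, $\phi^\star\in\mathcal I$. Hence $\Lambda=\max\{\nu_j,2|y_j-\phi^\star|\}$ is at most $\nu_0$. Let $h$ be the smallest level with $h\ge\Lambda$, so that $h<2\Lambda$ and $|\phi^\star-[y_j]_h|\le h$.

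Since $M\ge2$, the grid $G(y_j,h)$ has a point in $[\phi^\star+h/M,\,\phi^\star+2h/M]$. By Lemma~\ref{lem:sampling}, after block $j$ some sample has its $\phi$-value in $[\phi^\star,\,\phi^\star+3h/M]$. The same holds to the left of $\phi^\star$. Throughout block $j+1$ we therefore have $\Delta(k)\le6h/M\le12\Lambda/M$, and so
\begin{equation}\label{eq:gap}
\Delta(k)^2\le\frac{144}{M^2}\big(\nu_j^2+4|y_j-\phi^\star|^2\big).
\end{equation}
In block $0$ we simply use $\Delta(k)\le|\mathcal I|\le\nu_0$.

\emph{Step 4: a recursion over blocks.} Regard $y_j$ and $\nu_j$ as vectors indexed by the nodes, and set
\[
F_j=E_{jK+1},\quad S_j=\dn{\nu_j}^2,\quad P_j=\frac14\sum_{k\in\text{block }j}\dn{\Delta(k)}^2,\quad Q=q^{2K},\quad\eta=\frac{36K}{M^2}.
\]
Projection onto $\mathcal I$ does not increase the distance to $\phi^\star$, so~\eqref{eq:rE} gives $\dn{y_j-\phi^\star}^2\le8F_j$. From~\eqref{eq:Estep}, \eqref{eq:gap} and the definition of $\nu_j$ we obtain $P_0\le KS_0$ and
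\[
F_{j+1}\le QF_j+P_j,\qquad P_{j+1}\le\eta(S_j+32F_j),\qquad S_{j+1}\le\tfrac14S_j+144(F_j+F_{j+1}).
\]
Let $\bar Q=Q+1792\eta\ge1/2$ and $Z=2(F_0+KS_0)$. We claim that, for all $j\ge0$,
\begin{equation}\label{eq:induction}
F_j\le Z\bar Q^j,\qquad S_j\le864Z\bar Q^j,\qquad QF_j+P_j\le Z\bar Q^{j+1}.
\end{equation}
For $j=0$ this follows from the definition of $Z$. Assume it for $j$. The third inequality gives $F_{j+1}\le Z\bar Q^{j+1}$. Using $1/\bar Q\le2$,
\begin{align*}
S_{j+1}&\le Z\bar Q^{j+1}\big(216/\bar Q+144/\bar Q+144\big)\le864Z\bar Q^{j+1},\\
QF_{j+1}+P_{j+1}&\le Z\bar Q^{j+1}\big(Q+896\eta/\bar Q\big)\le Z\bar Q^{j+2}.
\end{align*}
This proves~\eqref{eq:induction}.

\emph{Step 5: the convergence factor.} Let $\rho=\bar Q^{1/(2K)}$. Since $Q\ge1/2$,
\[
\rho\le q(1+3584\eta)^{1/(2K)}\le q\,(1+1792\eta/K)=q+O(M^{-2})=q+O(\kappa^{-1}\log^2\kappa).
\]
In particular, $\rho<1$ if $\kappa_0$ is large enough. For $k$ in block $j$, \eqref{eq:Estep} and~\eqref{eq:induction} give
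\[
E_k\le F_j+P_j\le2(QF_j+P_j)\le2Z\rho^{2K(j+1)}\le2Z\rho^{2k}.
\]
By~\eqref{eq:Y0}, $F_0\le4\delta\wn{x(0)-\xs}^2$. Since $|\mathcal I|\le4R$ at every node, $S_0\le144R^2\,\mathrm{tr}(D)$. Finally, $K=O(\sqrt\kappa)$, and $\delta\ge\lmax/8$ for $\kappa\ge2$. Inserting these bounds into~\eqref{eq:xE} proves the theorem for $k\ge1$. The case $k=0$ is trivial.

\subsection{Proof of Proposition~\ref{prop:local}}

Each step of $y(j)$ coincides with the first step of the method in Theorem~\ref{thm:main}(i). Hence $y(j)\to\xs$ geometrically. For all large $j$, the interval defining $g_{j,v}$ therefore contains $\xs_v$, and $g_{j,v}(\xs_v)=f_v'(\xs_v)$. All difference quotients of $g_{j,v}$ lie between the extreme values of $f_v''$ on that interval, whose length tends to zero. So, for large $k$,
\[
g_j(x(k))-\nabla f(\xs)=H_k(x(k)-\xs)
\]
with diagonal matrices $H_k\to H$.

The pair $(x(k)-\xs,\,x(k-1)-\xs)\in(\ker A)^2$ thus evolves under linear maps $\Gamma_k$ that converge to a limit $\Gamma$. The eigenvalues of $\Gamma$ are the roots of $\zeta^2-(1+\beta^\star-\alpha^\star\lambda)\zeta+\beta^\star$, where $\lambda$ ranges over the nonzero eigenvalues of $WH$. For these $\lambda$ we have $|1+\beta^\star-\alpha^\star\lambda|\le2\sqrt{\beta^\star}$, so all roots have modulus $\sqrt{\beta^\star}=q^\star$. Given $\varepsilon>0$, choose a norm in which $\Vert\Gamma\Vert<q^\star+\varepsilon$. Then $\Vert\Gamma_k\Vert\le q^\star+\varepsilon$ for all large $k$, which proves the rate.

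Each new value of $j$ costs one extra round and three extra evaluations per node, which gives the stated count.

\begin{thebibliography}{99}

\bibitem{HSS} Y.~C. Ho, L.~Servi, and R.~Suri, ``A class of center-free resource allocation algorithms,'' \emph{Large Scale Systems}, vol.~1, pp. 51--62, 1980.

\bibitem{XB} L.~Xiao and S.~Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, vol. 129, no.~3, pp. 469--488, 2006.

\bibitem{GSJ} E.~Ghadimi, I.~Shames, and M.~Johansson, ``Accelerated gradient methods for networked optimization,'' arXiv:1211.2132, 2012.

\bibitem{Polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, no.~5, pp. 1--17, 1964.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp. 57--95, 2016.

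\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' \emph{Math. Program.}, 2025.

\bibitem{Hernanz} M.~Hernanz, ``The optimal rate constant of heavy-ball momentum on smooth strongly convex functions,'' arXiv:2611.12310, 2026.

\bibitem{TM} B.~Van~Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~1, pp. 49--54, 2018.

\bibitem{ITEM} A.~Taylor and Y.~Drori, ``An optimal gradient method for smooth strongly convex minimization,'' \emph{Math. Program.}, vol. 199, pp. 557--594, 2023.

\bibitem{DT} Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, vol.~68, 101590, 2022.

\bibitem{C2M} B.~Van~Scoy and L.~Lessard, ``The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions,'' arXiv:2506.01168, 2025.

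\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{Salim} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik, ``An optimal algorithm for strongly convex minimization under affine constraints,'' arXiv:2102.11079, 2021.

\bibitem{Yarmoshik} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.

\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, pp. 532--544, 2017.

\bibitem{Brown} R.~Brown \emph{et al.}, ``On local computation for optimization in multi-agent systems,'' arXiv:2002.12313, 2020.

\bibitem{Wu} W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' arXiv:2409.19882, 2024.

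\bibitem{GV} G.~H. Golub and R.~S. Varga, ``Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods,'' \emph{Numer. Math.}, vol.~3, pp. 147--156, 1961.

\bibitem{Nemirovsky} A.~S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol.~8, no.~2, pp. 153--175, 1992.

\bibitem{AS} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Liu} K.~Liu, Q.~Wu, Z.~Sun, M.~Chen, S.~Li, and B.~Qu, ``Sharp initialization guarantees for the heavy-ball method,'' arXiv:2610.10369, 2026.

\end{thebibliography}
\end{document}
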